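\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix} #1 \end{smallmatrix}\right]}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ocp}{\operatorname{ocp}}
\newcommand{\lay}{\operatorname{lay}}
\newcommand{\pin}{\operatorname{pin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{$\Delta$-modular IPs with two non-zeros in most rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An integer matrix of full column rank is $\Delta$-modular if its maximal subdeterminants are at most $\Delta$ in absolute value; its smaller subdeterminants are unrestricted.
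We solve integer programs (IPs) on $\Delta$-modular matrices in deterministic polynomial time if, up to a constant number of rows and columns, every row has at most two non-zeros, each equal to $\pm1$.
For general $\Delta$, this was previously known only when \emph{all} subdeterminants are bounded.
Our theorem contains the results of Fiorini, Joret, Weltge \& Yuditsky and of Kober on two non-zeros per row, and the result of Aprile et al.\ on transposed network matrices.
It also covers the stable set problem with congruence constraints in graphs of bounded odd cycle packing number.
The proof uses no graph minor theory.
\end{abstract}

\section{Introduction}
We study the complexity of the integer program
\begin{equation}
\min\,\{c^\intercal z : Mz\le b,\ z\in\Z^n\}, \tag{IP}\label{eq_ip}
\end{equation}
with $M\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$, in terms of the subdeterminants of $M$.
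The matrix $M$ is \emph{$\Delta$-modular} if it has rank $n$ and all its $n\times n$ subdeterminants are at most $\Delta$ in absolute value.
It is \emph{totally $\Delta$-modular} if its subdeterminants of every size obey this bound.
The first notion is invariant under unimodular changes of variables.
It is also the more general one, since adding variable bounds to a totally $\Delta$-modular system gives a $\Delta$-modular system.
The central question of the area, which goes back to Shevchenko~\cite{She96}, is the following.

\emph{Is \eqref{eq_ip} solvable in polynomial time on $\Delta$-modular matrices, for every fixed $\Delta$?}

Artmann, Weismantel \& Zenklusen~\cite{AWZ17} proved this for $\Delta=2$.
For $\Delta\ge3$ it is open even for totally $\Delta$-modular matrices, see~\cite{FGH26}.
Several deep results handle every $\Delta$ under an assumption on the shape of $M$.
Fiorini, Joret, Weltge \& Yuditsky~\cite{FJWY25} treat totally $\Delta$-modular matrices with two non-zeros per row, and their theorem has been extended as follows.

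\begin{theorem}[Kober~\cite{Kob25}]\label{thm_kober}
For fixed $\Delta$ and $k$, \eqref{eq_ip} can be solved in strongly polynomial time if $M$ is totally $\Delta$-modular and deleting at most $k$ rows and $k$ columns leaves at most two non-zeros in each row.
\end{theorem}

The proof shows that the support of the extra rows has a very restricted position in the graph of the remaining rows.
This depends on the small subdeterminants.
Consider the stable set problem in a graph without $\kappa+1$ vertex-disjoint odd cycles, and add a new variable $y$ and the equation $w^\intercal x-qy=r$.
The constraint matrix is $q2^\kappa$-modular for \emph{every} integer vector $w$.
However, its small subdeterminants are unbounded already for $w=\mathbf 1$ on stars, and the extra row can have full support.

In this paper we remove the assumption on the small subdeterminants.
Call a matrix \emph{2-sparse} if its entries are in $\{0,\pm1\}$ and each row has at most two non-zeros.

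\begin{problem}\label{prob_general}
Fix $\Delta,k\in\N$.
Solve \eqref{eq_ip} for a $\Delta$-modular matrix $M=\smallmat{A&B\\W&D}$, where $A\in\Z^{m_1\times n_1}$ is 2-sparse and $D$ has at most $k$ rows and at most $k$ columns.
\end{problem}

We show that the extra rows and columns can be traded for a single constraint over a finite group.
Below, $\ocp(A)$ is the odd cycle packing number of the signed graph of $A$, see Section~\ref{sec:prelim}.

\begin{problem}\label{prob_reduced}
Fix $\kappa\in\Z_{\ge0}$ and $q\in\N$.
Let $A\in\Z^{m\times n}$ be 2-sparse with $\ocp(A)\le\kappa$, let $\Gamma$ be an abelian group of order $q$, and let $\gamma:\Z^n\to\Gamma$ be a homomorphism.
Given $b\in\Z^m$, $c\in\Z^n$ and $r\in\Gamma$, solve
$\min\,\{c^\intercal x: Ax\le b,\ \gamma(x)=r,\ x\in\Z^n\}$.
\end{problem}

\subsection{Contribution}
We solve both problems. The proofs are completed in Section~\ref{sec:algo}.

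\begin{theorem}\label{thm_main}
Problem~\ref{prob_general} can be solved in deterministic polynomial time.
The number of arithmetic operations is polynomial in the encoding length of $M$ alone.
\end{theorem}

\begin{theorem}\label{thm_group}
Problem~\ref{prob_reduced} can be solved in deterministic polynomial time.
The degree of the running time is polynomial in $\kappa$ and $q$.
\end{theorem}

\begin{corollary}\label{cor_stable}
In graphs of bounded odd cycle packing number, a maximum weight stable set subject to a constant number of linear congruences with constant moduli can be found in polynomial time.
\end{corollary}

\begin{corollary}\label{cor_known}
For fixed $\Delta$ and $k$, \eqref{eq_ip} can be solved in polynomial time if
\begin{enumerate}
\item $M$ is as in Theorem~\ref{thm_kober}, or
\item $M$ is $\Delta$-modular or totally $\Delta$-modular, and deleting at most $k$ rows and $k$ columns leaves the transpose of a network matrix.
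\end{enumerate}
\end{corollary}

The totally $\Delta$-modular case of (ii) is the main theorem of Aprile et al.~\cite{AFJ25}.
That result, the row case of~\cite{FJWY25}, and through it Theorem~\ref{thm_kober}, all rest on the graph minor structure theorem.
Our proof uses none of them as a subroutine, so it also gives a common and much shorter proof of all three.

There are two main new steps.
First, we show that imposing the extra rows exactly, instead of modulo a suitable constant, creates no fractional vertices (Proposition~\ref{prop_slice}).
The ellipsoid method then reduces Problem~\ref{prob_general} to Problem~\ref{prob_reduced}.
Second, we prove a dichotomy for an optimal solution $x^*$ of Problem~\ref{prob_reduced} (Proposition~\ref{prop_dichotomy}).
Either fixing a constant number of variables makes $x^*$ optimal for the linear relaxation, or one of polynomially many computable odd cycles has bounded slack at $x^*$.
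In the latter case we guess $x^*$ on the whole cycle, which lowers the odd cycle packing number.

We note that Problem~\ref{prob_general} requires the non-zeros of $A$ to be $\pm1$.
For totally $\Delta$-modular matrices this is no restriction, see Corollary~\ref{cor_known}(i).
We do not treat $\Delta$-modular matrices in which an unbounded number of rows and columns of $A$ have larger entries.

\subsection{Background and related work}
For $\Delta\ge3$, work on the maximal subdeterminants has focused on \emph{strictly} $\Delta$-modular matrices, where all of them lie in $\{0,\pm\Delta\}$.
These give totally unimodular problems with a group constraint, and feasibility can be decided in randomized polynomial time for $\Delta\le4$~\cite{NSZ24,NNSZ24}.
The example above is not of this kind when the graph has an odd cycle.
In another direction, Choi et al.~\cite{CGK26} and McFarland~\cite{McF26} extend~\cite{FJWY25} to matrices with two non-zeros per row that decompose into totally $\Delta$-modular pieces.
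They do not allow dense rows.

Our dichotomy uses a statement about submodular functions (Theorem~\ref{thm_pin}), which says that a group constraint can be enforced by fixing few elements.
This approach is due to Goemans \& Ramakrishnan~\cite{GR95} for parity, and to N\"agele, Sudakov \& Zenklusen~\cite{NSZ19} for prime power moduli.
Their set-system argument meets a barrier for other moduli, see also Brakensiek, Gopi \& Guruswami~\cite{BGG19}.
The modulus produced by our reduction is not a prime power, so we include a complete proof for all finite abelian groups.

Proposition~\ref{prop_slice} is a form of \emph{periodic convexity} of value functions.
Eisenbrand \& Rothvoss~\cite{ER26} and Ligthart~\cite{Lig26} established this phenomenon for systems of bounded dimension and for block-structured systems.
We use the same tools as~\cite{Lig26}, namely integer decomposition in dilated polyhedra and pairwise exchanges between solutions.
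In our setting the sparse part has an unbounded number of rows, and the period must not depend on it.
Finally, the doubling of variables in Section~\ref{sec:algo} is standard for systems with two variables per inequality~\cite{HMNT93}, and our partition of unity is a relative of region growing~\cite{GVY96}.

\subsection{Overview}
Section~\ref{sec:prelim} collects basic facts.
Section~\ref{sec:reduction} reduces Problem~\ref{prob_general} to Problem~\ref{prob_reduced}, using two consequences of $\Delta$-modularity that are proved in Section~\ref{sec:subdet}.
Section~\ref{sec:struct} proves the statement on submodular functions.
Section~\ref{sec:algo} contains the dichotomy and the algorithm, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $[k]:=\{1,\dots,k\}$, and $\chi_C$ for the indicator function of a set $C$.
A vector $g$ is \emph{conformal} to $u$ if each $g_i$ lies between $0$ and $u_i$.
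Among any $q$ elements of an abelian group of order $q$, some non-empty subfamily sums to zero, since two of the $q+1$ partial sums coincide.

The \emph{signed graph} of a 2-sparse matrix $A$ has a vertex for each column and an edge for each row with two non-zeros.
An edge is \emph{odd} if its two non-zeros are equal.
A cycle, possibly of length two, is \emph{odd} if it has an odd number of odd edges.
The square submatrix given by an odd cycle has determinant $\pm2$.
We let $\ocp(A)$ be the maximum number of vertex-disjoint odd cycles.

For $u\in\R^n$ and a finite set $T\subseteq\N$, define $\lay_T(u)\in\Z^n$ by
\[
\lay_T(u)_v:=\operatorname{sign}(u_v)\cdot|\{t\in T:t\le|u_v|\}|.
\]

\begin{lemma}\label{lem_basic}
Let $A$ be 2-sparse.
\begin{enumerate}
\item The kernel of $A$ has a basis of $\{0,\pm1\}$-vectors whose supports are distinct components of the signed graph.
\item If $A$ is square and non-singular, then all entries of $A^{-1}$ are in $\{0,\pm\frac12,\pm1\}$.
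\item $A\lay_T(u)$ is conformal to the vector obtained by rounding $Au$ away from zero.
\end{enumerate}
\end{lemma}
\begin{proof}
On a component, one entry of a kernel vector determines all others, and they have the same absolute value. This gives (i).
After deleting one row of a non-singular $A$, the kernel is spanned by a $\{0,\pm1\}$-vector, on which the deleted row has value $\pm1$ or $\pm2$. This gives (ii).
For (iii), note that $\lay_T$ applies to each coordinate an odd non-decreasing function that grows by at most $\lceil t'-t\rceil$ between $t$ and $t'\ge t$.
Each entry of $Au$ is a difference of two numbers from $\{0,\pm u_1,\dots,\pm u_n\}$.
\qed
\end{proof}

We use the ellipsoid method in the following form.

\begin{theorem}[Gr\"otschel, Lov\'asz \& Schrijver~{\cite[Chapter~6]{GLS88}}]\label{thm_gls}
For rational polyhedra with a known bound on the encoding length of their facets, separation and linear optimization are polynomial-time equivalent.
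Given a separation oracle for a polytope, one can compute an optimal vertex or detect emptiness in polynomial time.
One also obtains polynomially many inequalities, returned by the oracle, that already imply the optimal value or the emptiness.
\end{theorem}

If the linear relaxation of an instance of Problem~\ref{prob_general} or~\ref{prob_reduced} is unbounded, then the instance is infeasible or unbounded, and setting $c=0$ decides which.
We therefore always assume that the relaxation has an optimal solution.

\section{Reduction}\label{sec:reduction}
\begin{proposition}\label{prop_reduction}
If Problem~\ref{prob_reduced} can be solved in polynomial time for all fixed $\kappa$ and $q$, then Theorem~\ref{thm_main} holds.
\end{proposition}

Write $M_1:=[A\ \ B]$ and $M_2:=[W\ \ D]$.
After adding zero rows, $M_2$ has exactly $k$ rows.
We use the lattices
\[
\Lambda_0:=\ker M_1\cap\Z^n\qquad\text{and}\qquad\Lambda:=(\Z^{n_1}\times\{0\})+\Lambda_0 .
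\]
We write $g\sqsubseteq z$ if $M_1g$ is conformal to $M_1z$.
The next statement is proved in Section~\ref{sec:subdet}.

\begin{proposition}\label{prop_subdet}
Let $\delta:=(3k+2)\Delta$.
\begin{enumerate}
\item $\ocp(A)\le k+\log_2\Delta$.
\item Every $z\in\Lambda$ is a sum of vectors $g\in\Lambda$ with $g\sqsubseteq z$ and $\|M_2g\|_\infty\le\delta$.
\end{enumerate}
\end{proposition}

Note that every partial sum $g$ of a decomposition as in (ii) also satisfies $g\sqsubseteq z$.

\paragraph{Proximity.}
Let $\bar z$ be an optimal solution of the linear relaxation.
By the argument of Cook, Gerards, Schrijver \& Tardos~\cite{CGST86}, a feasible instance has an optimal solution $z$ with $\|M(z-\bar z)\|_\infty\le n\Delta$.
Indeed, take any optimal $z$, and consider the cone of all $g$ such that each entry of $Mg$ is zero or has the sign of the corresponding entry of $M(z-\bar z)$.
By Cramer's rule its extreme rays have integer generators $g$ with $\|Mg\|_\infty\le\Delta$.
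They satisfy $c^\intercal g\ge0$, since $\bar z$ is optimal.
Write $z-\bar z=\sum_{i\le n}\lambda_ig_i$ with such generators and $\lambda_i\ge0$, and replace $z$ by $z-\sum_i\lfloor\lambda_i\rfloor g_i$.

We enumerate the polynomially many possible values $d$ of $M_2z$.
For each $d$ we are left with constraints $\ell\le M_1z\le u$ and $M_2z=d$, where $\ell,u$ are integral and $\|u-\ell\|_\infty\le2n\Delta$.

We can compute $\bar z$ by the algorithm of Tardos~\cite{Tar86} and translate the problem by $\lfloor\bar z\rfloor$.
Then $\ell,u,d$ and all feasible points have encoding length polynomial in that of $M$.
The preprocessing of Frank \& Tardos~\cite{FT87} achieves the same for $c$.
So the second claim of Theorem~\ref{thm_main} follows from the first.

\paragraph{Extra columns.}
We claim that we can list polynomially many cosets of $\Lambda$ that together contain all $z=(x,t)\in\Z^n$ with $\ell\le M_1z\le u$.
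Express each row of $A$ in terms of a fixed row basis.
By Lemma~\ref{lem_basic}(ii), this gives an integer matrix $Y$ with entries in $[-4,4]$ whose rows span the left kernel of $A$.
Each entry of $YBt=YM_1z$ lies in a known interval of polynomial length, and $\rank(YB)\le k$.
So there are polynomially many candidates for $YBt$.

Each candidate determines $t$ modulo the lattice $T_0$ of all integer $t'$ with $Bt'$ in the column space of $A$.
For $t'\in T_0$, Lemma~\ref{lem_basic}(ii) gives a half-integral $x'$ with $Ax'=Bt'$.
Then $(-2x',2t')\in\Lambda_0$, and so $(0,2t')\in\Lambda$.
Hence each candidate gives at most $2^k$ cosets of $\Lambda$, and we find them by solving linear equations over $\Z$.

It remains to optimize over $\{z\in X:M_2z=d\}$, where
\[
X:=\{z\in z_0+\Lambda:\ell\le M_1z\le u\}
\]
for a given $z_0\in\Z^n$.

\paragraph{Extra rows.}
Let $\tau:=(2\delta+1)^k$ be the number of integer vectors in $[-\delta,\delta]^k$.

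\begin{lemma}\label{lem_split}
There is $\omega_0\in\N$, depending only on $k$ and $\Delta$, with the following property.
If $s\in\N$ and $z\in\Lambda$ satisfy $M_2z\in s\omega_0\Z^k$, then $z=g_1+\dots+g_s$ with $g_i\in\Lambda$, $g_i\sqsubseteq z$ and $M_2g_i=M_2z/s$.
\end{lemma}
\begin{proof}
Let $T$ be the $k\times\tau$ matrix whose columns are the integer vectors in $[-\delta,\delta]^k$.
Let $\omega_0$ be $\tau+1$ times the least common multiple of its non-zero subdeterminants.
Decompose $z$ by Proposition~\ref{prop_subdet}(ii), and let $\beta\in\Z_{\ge0}^\tau$ count the summands according to their image under $M_2$.

By Cramer's rule, the polyhedron $P:=\{\beta'\ge0:T\beta'=M_2z/(s(\tau+1))\}$ has integer vertices.
Since $\beta\in s(\tau+1)P$, we have $\beta\ge\sum_i\lambda_ip_i$ for at most $\tau+1$ vertices $p_i$ of $P$ and coefficients $\lambda_i\ge0$ with sum $s(\tau+1)$.
If $s\ge2$, then $\sum_i\lfloor\lambda_i\rfloor\ge\tau+1$.
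So some sum of $\tau+1$ vertices of $P$ is at most $\beta$.
It selects summands whose sum $g_1$ has $M_2g_1=M_2z/s$.
Repeat with the remaining summands and $s-1$.
\qed
\end{proof}

\begin{proposition}\label{prop_slice}
There is $\omega\in\N$, depending only on $k$ and $\Delta$, with the following property.
Let $\mathcal Q:=\operatorname{conv}\{z\in X:M_2z\equiv d\pmod\omega\}$.
If some $z\in X$ satisfies $M_2z=d$, then
\[
\{z\in\mathcal Q:M_2z=d\}=\operatorname{conv}\{z\in X:M_2z=d\}.
\]
\end{proposition}
\begin{proof}
Let $J:=[-\tau\delta,\tau\delta]^k\cap\Z^k$.
The cone $\{\alpha\in\R^J_{\ge0}:\sum_j\alpha_jj=0\}$ is generated by finitely many integer vectors.
Let $s_0$ be their largest $1$-norm, and put $\omega:=\omega_0\cdot s_0!$.

Fix any objective $c$, and let $z^*$ minimize it over the finite set $\{z\in X:M_2z=d\}$.
It suffices to show that $z^*$ is also optimal over $\{z\in\mathcal Q:M_2z=d\}$.
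For $j\in J$ let
\[
v(j):=\min\{c^\intercal(z-z^*):z\in X,\ M_2z=d+\omega j\}\in\R\cup\{\infty\}.
\]

We claim that some $\lambda\in\R^k$ satisfies $\lambda^\intercal j\le v(j)$ for all $j\in J$.
Suppose not.
By Farkas' lemma, some generator $\alpha$ of the cone has $\sum_{j:\alpha_j>0}\alpha_jv(j)<0$.
So there are points $z_1,\dots,z_s\in X$ with $s\le s_0$ and $M_2z_i\equiv d\pmod\omega$, whose average has image $d$ under $M_2$ and cost less than $c^\intercal z^*$.

We construct $y_i\in X$ with the same image under $M_2$ as the average of $z_1,\dots,z_i$, and with at most its cost.
Let $y_1:=z_1$.
For $i\ge2$ we have $M_2(z_i-y_{i-1})\in\frac{\omega}{i-1}\Z^k\subseteq i\omega_0\Z^k$.
Split $z_i-y_{i-1}$ into $i$ parts by Lemma~\ref{lem_split}, and add the cheapest part to $y_{i-1}$.
The result $y_i$ lies in $X$ by conformality, and it has the required image and cost.
Now $y_s$ contradicts the optimality of $z^*$, which proves the claim.

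Next let $z\in X$ with $M_2z\equiv d\pmod\omega$, and decompose $z-z^*$ by Proposition~\ref{prop_subdet}(ii).
As long as possible, bundle $\omega$ summands with the same image under $M_2$.
Put all remaining summands into one last bundle.
The sum $g$ of each bundle satisfies $z^*+g\in X$ and $M_2g=\omega j$ for some $j\in J$, so $c^\intercal g\ge\lambda^\intercal j$.
Adding these inequalities gives
\[
c^\intercal(z-z^*)\ge\lambda^\intercal(M_2z-d)/\omega .
\]
This inequality is therefore valid for $\mathcal Q$, and its right-hand side vanishes when $M_2z=d$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop_reduction}]
The set $\mathcal Q$ is the integer hull of a rational polyhedron with respect to a lattice coset.
So it is a polyhedron whose facets have polynomial encoding length~\cite[Chapter~17]{Sch86}.

We show how to optimize over $\mathcal Q$.
Write $z=z_0+(x,0)+w$ with $x\in\Z^{n_1}$ and $w\in\Lambda_0$.
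The constraints $\ell\le M_1z\le u$ become a 2-sparse system in $x$.
A choice of $w$ with $M_2z\equiv d\pmod\omega$ exists if and only if $Wx=d-M_2z_0$ holds in the group $\Z^k/(\omega\Z^k+M_2\Lambda_0)$, which has order at most $\omega^k$.
If the objective vanishes on $\Lambda_0$, this is an instance of Problem~\ref{prob_reduced} by Proposition~\ref{prop_subdet}(i).
Otherwise the objective is unbounded along $\ker M_1$, unless $\mathcal Q$ is empty, which we test with the zero objective.

By Theorem~\ref{thm_gls} we can separate over $\mathcal Q$, and hence compute an optimal vertex of the polytope $\{z\in\mathcal Q:M_2z=d\}$.
If $\{z\in X:M_2z=d\}$ is non-empty, this vertex is an optimal element of it by Proposition~\ref{prop_slice}.
Over all choices of $d$ and $z_0$, we return the best vertex that is feasible for \eqref{eq_ip}.
\qed
\end{proof}

\section{Subdeterminants}\label{sec:subdet}
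We now prove Proposition~\ref{prop_subdet}.
A \emph{basis} of $M$ is a non-singular $n\times n$ submatrix.
By Cramer's rule, every row of $M$ is a combination of the rows of any basis with coefficients in $[-\Delta,\Delta]$.
We call $g\in\{0,\pm1\}^{n_1}$ \emph{elementary} if the rows of $A$ that vanish on $g$ have rank at least $\rank(A)-1$.

\begin{lemma}\label{lem_elementary}
If $g$ is elementary, then $\|M_2((g,0)-w)\|_\infty\le2(k+1)\Delta$ for some $w\in\ker M_1$.
\end{lemma}
\begin{proof}
Choose a row basis of $A$ in which all rows but at most one vanish on $g$.
Extend it by at most $k$ rows to a row basis of $M_1$, and then by rows of $M_2$ to a basis of $M$.
Let $w\in\ker M_1$ agree with $(g,0)$ on these last rows.
At most $k+1$ rows of the basis are non-zero on $(g,0)-w$, and their values are at most $2$ in absolute value.
\qed
\end{proof}

We call $u\in\Z^{n_1}$ \emph{irreducible} if $Au\ne0$, and every integer vector $g$ with $Ag$ conformal to $Au$ has $Ag\in\{0,Au\}$.

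\begin{lemma}\label{lem_irreducible}
If $u$ is irreducible, then $Au=\frac12A(u^++u^-)$ for elementary vectors $u^+,u^-$.
\end{lemma}
\begin{proof}
We may replace $u$ by any integer vector with the same image under $A$.
The vectors $\lay_{\{t\}}(u)$, $t\in\N$, sum to $u$, and their images are conformal to $Au$ by Lemma~\ref{lem_basic}(iii).
So we may assume $u\in\{0,\pm1\}^{n_1}$.

Let $A_0$ consist of the rows that vanish on $u$.
The support of $u$ is a union of components of the signed graph of $A_0$.
An edge between two of these components has value $\pm2$ on $u$.
Hence the restriction of $u$ to any one of them has an image conformal to $Au$.
So we may assume that the support $U$ of $u$ is a single component.

By Lemma~\ref{lem_basic}(i), $\ker A_0$ is spanned by $u$ and by vectors $\sigma_Z\in\{\pm1\}^Z$ for some other components $Z$.
The vector $A\sigma_Z$ is supported on the edges between $Z$ and $U$, and on these edges both $A\sigma_Z$ and $Au$ are $\pm1$.
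Call $Z$ \emph{mixed} if $A\sigma_Z=Au$ on one such edge and $A\sigma_Z=-Au$ on another.
If $Z$ is not mixed, then $A\sigma_Z\in\{0,\pm Au\}$ by irreducibility.
If $A\sigma_Z=\pm Au$ for some $Z$, then every row outside $A_0$ is an edge between $U$ and $Z$, so no component is mixed.

Let $u^\pm:=u\pm\sum_{Z\text{ mixed}}\sigma_Z$.
The rows that vanish on $u^\pm$ include $A_0$ and, for each mixed $Z$, an edge between $Z$ and $U$.
Any vector $\alpha u+\sum_Z\alpha_Z\sigma_Z$ on which these rows vanish has $\alpha_Z=\pm\alpha$ for all mixed $Z$.
So its image under $A$ is a multiple of $Au^\pm$.
Thus $u^+$ and $u^-$ are elementary.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop_subdet}]
(i) The rows of $j$ vertex-disjoint odd cycles are linearly independent in $A$, and their rank drops by $j$ modulo $2$.
Extend the corresponding rows of $M$ to a basis.
As $B$ has at most $k$ columns, this basis has corank at least $j-k$ modulo $2$.
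So $2^{j-k}\le\Delta$.

(ii) Take a basis of $M$ that contains a row basis of $M_1$.
The columns of its adjugate that correspond to rows of $M_2$ are at most $k$ integer vectors $w_i$.
They span $\ker M_1$ and satisfy $\|M_2w_i\|_\infty\le\Delta$.
Rounding coefficients with respect to the $w_i$ shows two things.
For every $w\in\ker M_1$ there is $w'\in\Lambda_0$ with $\|M_2(w-w')\|_\infty\le k\Delta$.
Moreover, (ii) holds for all $z\in\Lambda_0$.

By induction on $\|M_1z\|_1$, it remains to consider $z=(u,0)$ with $u$ irreducible.
Lemmas~\ref{lem_elementary} and~\ref{lem_irreducible} give $w\in\ker M_1$ with $\|M_2(z-w)\|_\infty\le2(k+1)\Delta$.
Round $w$ to $w'\in\Lambda_0$.
Then $\|M_2(z-w')\|_\infty\le\delta$, and we add a decomposition of $w'$.
\qed
\end{proof}

\section{Structure}\label{sec:struct}
In this section, $N$ is a finite set and $\varphi:2^N\to\R\cup\{\infty\}$ is submodular with $\varphi(\emptyset)=0$.
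Further, $\Gamma$ is an abelian group of order $q$, and $\gamma:N\to\Gamma$ is a labeling, extended additively to sets.
We call $(\varphi,\gamma)$ \emph{zero-sum-free} if $\varphi(C)\ge0$ whenever $\gamma(C)=0$.
A set $C$ \emph{avoids} $P$ if $C\cap P=\emptyset$, and we put
\[
\gap(P):=\max\{-\varphi(C):C\text{ avoids }P\}\ \ge0 .
\]
If $\gap(P)\le\theta$ and $C,C'$ avoid $P$, then submodularity gives
\begin{equation}\label{eq_subadd}
\max\{\varphi(C\cap C'),\varphi(C\cup C')\}+\theta\le(\varphi(C)+\theta)+(\varphi(C')+\theta).
\end{equation}

\begin{theorem}\label{thm_pin}
There is a function $\pin:\N\to\N$ with $\pin(q)\in O(q^5\log(q+1))$ such that every zero-sum-free pair has a set $P$ with $|P|\le\pin(q)$ and $\gap(P)=0$.
\end{theorem}

For $q=1$ we can take $P=\emptyset$.
From now on, let $q\ge2$ and let $(\varphi,\gamma)$ be zero-sum-free.
We first show that one element shrinks the gap by a constant factor.
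The rest of the section turns this approximate statement into an exact one.

\begin{lemma}\label{lem_shrink}
If $\gap(P)>0$, then $\gap(P\cup\{v\})\le(1-\frac1q)\gap(P)$ for some $v\in N$.
\end{lemma}
\begin{proof}
For $Q\subseteq N$, let $C(Q)$ be the unique inclusion-wise minimal set that attains $\gap(Q)$.
If $C(Q)$ avoids $Q'$, then $C(Q)\subseteq C(Q')$.
Indeed, the union of the two sets avoids $Q'$, so by submodularity their intersection attains $\gap(Q)$.

Let $C:=C(P)$, and $C_v:=C(P\cup\{v\})\subseteq C$ for $v\in C$.
Write $v'\preceq v$ if $v'\in C\setminus C_v$.
In that case $C_v\subseteq C_{v'}$, so $\preceq$ is a preorder on $C$.
Choose a minimal down-set $I$ with $\gamma(I)=\gamma(C)$.
It is non-empty because $\gamma(C)\ne0$.
It has fewer than $q$ maximal equivalence classes, since otherwise we could remove some with label sum zero.

Let $v_1,\dots,v_t$ represent these classes.
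Then $\bigcap_iC_{v_i}=C\setminus I$ has label $0$, so its value is non-negative.
By \eqref{eq_subadd}, $\gap(P)\le\sum_{i=1}^t\bigl(\gap(P)-\gap(P\cup\{v_i\})\bigr)$.
\qed
\end{proof}

For the next three lemmas, fix $P_0\subseteq N$ and $\theta_0>0$ with $\gap(P_0)\le\theta_0$.
For $\theta\ge\theta_0$, a set $Z$ is \emph{$\theta$-cheap} if it avoids $P_0$ and $\varphi(Z)\le\theta$.
The elements that lie in some $\theta$-cheap set are partitioned into \emph{$\theta$-classes}, where two elements are equivalent if they lie in the same $\theta$-cheap sets.
A class $Y$ is \emph{below} $Y'$ if every $\theta$-cheap set containing $Y$ contains $Y'$.
Let $\mathcal L_\theta$ be the closure of the $\theta$-cheap sets under union and intersection.
It consists of the upward closed unions of $\theta$-classes.
We use the constants
\[
\lambda:=16q^2,\qquad\rho:=4\lambda,\qquad s:=1+\lceil2\rho\ln\rho\rceil,\qquad p:=2sq^2 .
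\]

\begin{lemma}\label{lem_realize}
For every labeling $\gamma':N\to\Gamma$ and every $F\in\mathcal L_\theta$, there is $Z\in\mathcal L_\theta$ with $\gamma'(Z)=\gamma'(F)$ and $\varphi(Z)+\theta\le\lambda\theta$.
\end{lemma}
\begin{proof}
Let $Z$ minimize $\varphi$ among the sets in $\mathcal L_\theta$ with label $\gamma'(F)$, and let $z:=\varphi(Z)+\theta$.
Consider $C\mapsto\varphi(Z\setminus C)-\varphi(Z)$ on subsets of $Z$, and $C\mapsto\varphi(Z\cup C)-\varphi(Z)$ on subsets of $N\setminus Z$.
In both cases, use the value $\infty$ if the modified set is not in $\mathcal L_\theta$.
With $\gamma'$, both functions form zero-sum-free pairs of gap at most $z$.
Applying Lemma~\ref{lem_shrink} at most $2q$ times gives $P^-\subseteq Z$ and $P^+\subseteq N\setminus Z$, each of size at most $2q$, for which the respective gaps are at most $z/4$.
So every $Y\in\mathcal L_\theta$ that contains $P^-$ and avoids $P^+$ satisfies
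\[
\varphi(Y)\ge\varphi(Y\cap Z)+\varphi(Y\cup Z)-\varphi(Z)\ge\varphi(Z)-z/2 .
\]

Since $Z\in\mathcal L_\theta$, each $v\in P^-$ lies in a $\theta$-cheap set, and for each $v'\in P^+$ some $\theta$-cheap set contains $v$ but not $v'$.
Hence there is such a $Y$ that is built from at most $4q^2$ cheap sets by unions and intersections.
By \eqref{eq_subadd}, $z/2\le\varphi(Y)+\theta\le8q^2\theta$.
\qed
\end{proof}

A \emph{block} is an index set $I$ with a maximal subgroup $H_i$ of $\Gamma$ for each $i\in I$, such that every maximal subgroup occurs exactly $q$ times.
Every maximal subgroup is the kernel of a character, so $|I|\le q^2$.
A \emph{$\theta$-selection} for a disjoint union of blocks is a family of distinct, pairwise incomparable $\theta$-classes $Y_i$ with $\gamma(Y_i)\notin H_i$.
We identify it with the union of its classes.
For $\theta'\ge\theta$, each $Y_i$ is a disjoint union of $\theta'$-classes, and one of them has its label outside $H_i$.
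So every $\theta$-selection can be \emph{refined} to a $\theta'$-selection.

\begin{lemma}\label{lem_block}
Every $\theta$-selection for a block has gap at most $\lambda\theta$.
\end{lemma}
\begin{proof}
We first show that every element of $\Gamma$ is a subset sum of the labels $\gamma(Y_i)$.
Start with $\Sigma=\{0\}$.
While $\Sigma\ne\Gamma$, the stabilizer of $\Sigma$ lies in a maximal subgroup $H$.
Take an unused index $i$ with $H_i=H$, and replace $\Sigma$ by the larger set $\Sigma\cup(\Sigma+\gamma(Y_i))$.
This ends after fewer than $q$ steps.

Now let $C$ avoid all $Y_i$, and put $\gamma'(Z):=\gamma(Z\setminus C)$.
Let $F_0$ be the union of all classes strictly above some $Y_i$.
It contains no $Y_i$, and adding any subfamily of the $Y_i$ to $F_0$ gives a set in $\mathcal L_\theta$.
So some $F\in\mathcal L_\theta$ has $\gamma'(F)=-\gamma(C)$.
Take $Z$ from Lemma~\ref{lem_realize}.
Then $\gamma(C\cup Z)=0$, and $C\cap Z$ avoids $P_0$.
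Hence
\[
0\le\varphi(C\cup Z)\le\varphi(C)+\varphi(Z)-\varphi(C\cap Z)\le\varphi(C)+\lambda\theta .\quad\qed
\]
\end{proof}

The next lemma replaces the classes of a selection by single elements.
We refine two halves of the selection alternately, so that each half controls the classes of the other.

\begin{lemma}\label{lem_lift}
If the union of $2s$ blocks has a $\theta_0$-selection, then $\gap(P)\le2\rho p\theta_0$ for some $P$ with $|P|\le p$.
\end{lemma}
\begin{proof}
Let $(R_i)$ be the selection. It has at most $p$ classes.
For $i\ne j$, some $\theta_0$-cheap set contains $R_j$ and avoids $R_i$.
Intersecting these sets gives a set $X_j\supseteq R_j$ that avoids $P_0$ and all other $R_i$.
By \eqref{eq_subadd}, $\varphi(X_j)\le\theta_1/2$, where $\theta_1:=4p\theta_0$.
We say that $C$ \emph{splits} a class if it neither contains nor avoids it.
We use the following observation.
\begin{itemize}
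\item[$(*)$] Let $Q\subseteq\bigcup_{i\ne j}R_i$ and $\theta\ge\theta_1$.
If $C$ avoids $Q$ and $\varphi(C)+\gap(Q)\le\theta/2$, then $C$ splits no $\theta$-class inside $R_j$.
\end{itemize}
Indeed, $C\cup X_j$ avoids $Q$, so $\varphi(C\cap X_j)\le\varphi(C)+\varphi(X_j)+\gap(Q)\le\theta$.
Thus $C\cap X_j$ is $\theta$-cheap, and it agrees with $C$ on $R_j$.

Divide the blocks into two \emph{teams} of $s$ blocks each.
All selections below refine $(R_i)$.
We claim that for $\theta\ge\theta_1$, every $\theta$-selection for a team can be refined to a $\rho^2\theta$-selection of gap at most $\rho\theta/2$.

Process the blocks one at a time.
Let $Q$ be the union of the refined classes chosen so far, and let $g:=\gap(Q)$.
Refine the first block arbitrarily, so that $g\le\lambda\rho^2\theta$ by Lemma~\ref{lem_block}.
If $g\le\rho\theta/2$, refine the next block arbitrarily.
Otherwise $\theta':=g/(2\lambda)$ lies in $[\theta,\rho^2\theta]$, and we first refine the next block to a $\theta'$-selection $(Y_i)$.
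Its gap is at most $g/2$.
Apply \eqref{eq_subadd} to the intersection of sets attaining the values $\gap(Q\cup Y_i)$.
This gives $\sum_i(g-\gap(Q\cup Y_i))\ge g/2$, so
\[
\gap(Q\cup Y_j)\le g-g/(2q^2)\le g-g/\rho\qquad\text{for some }j .
\]
Now refine $(Y_i)$ to a $\rho^2\theta$-selection $(Y_i')$, and let $C$ avoid $Q\cup Y_j'$.
If $\varphi(C)+g\le\theta'/2$, then $C$ avoids $Y_j$ by $(*)$, so $-\varphi(C)\le g-g/\rho$.
Otherwise $-\varphi(C)<g-\theta'/2=g-g/\rho$.
So this block multiplies $g$ by at most $1-1/\rho$.
Since $(1-1/\rho)^{s-1}\le\rho^{-2}$ and $\lambda\le\rho/2$, the claim follows.

Let $Q_0$ be a $\theta_1$-selection for one team, and $Q_1$ a $\rho\theta_1$-selection for the other.
Obtain $Q_{t+2}$ from $Q_t$ by the claim.
Then $Q_t$ is a $\rho^t\theta_1$-selection, and $\gap(Q_{t+1})\le\rho^t\theta_1/2$ for $t\ge1$.
Choose $T\ge2$ such that $\rho^T\theta_1$ exceeds all finite values of $\varphi$.
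Let $P$ contain one element from each class of $Q_T$ and of $Q_{T+1}$.
Then every class of every $Q_t$ with $t\le T+1$ meets $P$.

Let $C$ avoid $P$, with $\varphi(C)\le0$.
Each set $C\cap X_j$ has finite value, so $C$ splits no class of $Q_{T+1}$.
Hence $C$ avoids $Q_{T+1}$.
If $C$ avoids $Q_{t+1}$ with $1\le t\le T$, then it splits no class of $Q_t$ by $(*)$, and so it avoids $Q_t$.
Thus $C$ avoids $Q_2$, and $-\varphi(C)\le\rho\theta_1/2=2\rho p\theta_0$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_pin}]
We use induction on $q$.
Let $g$ be the least gap of a set of size at most $p$.
We may assume $g>0$.
Put $\theta_0:=g/(4\rho p)$.
Lemma~\ref{lem_shrink} gives a set $P_0$ of size at most $p+\lceil q\ln(4\rho p)\rceil$ with $\gap(P_0)\le\theta_0$.

We choose $\theta_0$-classes in rounds, starting with the subgroup $H=\{0\}$.
Let $\mathcal R$ be the set of classes with label outside $H$ that are not below or equal to a class chosen earlier.
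If $\mathcal R$ has fewer than $qp$ maximal members, stop.
Otherwise choose $p$ maximal members with a common label, and replace $H$ by the subgroup generated by $H$ and this label.
There are at most $\log_2q$ rounds.
The family $\mathcal R$ only shrinks, so the chosen classes are pairwise incomparable.

Suppose that we end with $H=\Gamma$.
Then for each maximal subgroup, at least $p$ chosen classes have their labels outside it.
So we can greedily form a $\theta_0$-selection for $2s$ blocks.
Lemma~\ref{lem_lift} gives a set of size at most $p$ and gap at most $g/2$, a contradiction.

Hence $H\ne\Gamma$.
Let $P_1$ consist of $P_0$, one element from each chosen class, and one element from each maximal member of the final $\mathcal R$.
Then $|P_1|\in O(qp)$.
A set $C$ that avoids $P_1$ and has $\varphi(C)<0$ is $\theta_0$-cheap.
It avoids every class below a class that meets $P_1$, so it is a union of classes with labels in $H$.
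Take these classes as a new ground set, and apply the induction hypothesis with the group $H$.
Adding one element from each resulting class to $P_1$ gives a set of gap $0$.
The bound follows from $|H|\le q/2$ and $p\in O(q^4\log q)$.
\qed
\end{proof}

\section{Algorithm}\label{sec:algo}
We now solve Problem~\ref{prob_reduced}.
The first step bounds the range of the variables.

\begin{lemma}\label{lem_prox}
Let $\bar x$ minimize $c^\intercal x$ subject to $Ax\le b$.
If the instance of Problem~\ref{prob_reduced} is feasible, then it has an optimal solution $x^*$ with $\|x^*-\bar x\|_\infty<q$.
\end{lemma}
\begin{proof}
Choose an optimal $x^*$ that minimizes $\|u\|_1$, where $u:=\bar x-x^*$.
Suppose $\|u\|_\infty\ge q$.
There is a non-empty $T\subseteq[q]$ such that $g:=\lay_T(u)=\sum_{t\in T}\lay_{\{t\}}(u)$ has $\gamma(g)=0$.
By Lemma~\ref{lem_basic}(iii), both $x^*+g$ and $\bar x-\varepsilon g$ satisfy $Ax\le b$ for small $\varepsilon>0$.
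So $c^\intercal g\le0$, and $x^*+g$ is an optimal solution closer to $\bar x$.
\qed
\end{proof}

We add the corresponding integer bounds to $Ax\le b$.
Then any two points of the polytope $\{x:Ax\le b\}$ have $\infty$-distance at most $R:=2q$.
We also replace $c$ by $\beta^nc+(1,\beta,\dots,\beta^{n-1})$, where $\beta:=4q+1$.
This preserves strict inequalities between the costs of half-integral points of the polytope, and it makes all these costs distinct.
By Lemma~\ref{lem_basic}(ii), the linear relaxation now has a unique optimal solution, also after fixing any variables to integer values.

The \emph{slack} of a row $e$ at $x$ is $b_e-A_ex$, and the slack of a cycle is the sum over its edges.
We use the constants
\[
\mu:=8\kappa+2,\qquad \nu:=\mu\pin(q),\qquad \varepsilon:=\frac1{32(\mu+1)R},\qquad K:=48\nu\Bigl(\frac4\varepsilon+2R\Bigr).
\]
Let $x^*$ be the optimal solution. For $E\subseteq[n]$, let
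\[
\mathcal P_E:=\{x\in\R^n:Ax\le b,\ x_v=x^*_v\text{ for all }v\in E\}.
\]

\begin{proposition}\label{prop_dichotomy}
There is $E\subseteq[n]$ with $|E|\le\nu$ for which one of the following holds.
\begin{enumerate}
\item $x^*$ minimizes $c^\intercal x$ over $\mathcal P_E$.
\item Every $x\in\mathcal P_E$ with $c^\intercal x\le c^\intercal x^*$ has slack less than $K$ on some odd cycle.
\end{enumerate}
\end{proposition}

To prove this, we encode the feasible directions at $x^*$ by sets.
Let $L:=\{\pm1,\dots,\pm n\}$ be the set of \emph{literals}, and write $x(\pm v):=\pm x_v$ for a vector $x$.
Let $E^\pm$ denote the literals of the variables in $E$.
Each non-zero row has the form $x(a)+x(a')\le b_e$ or $x(a)\le b_e$.

Define a digraph $\hat G$ on $L$ with two arcs $(a,-a')$ and $(a',-a)$ for each row of the first form.
These arcs are \emph{tight} if the row has slack $0$ at $x^*$.
A literal $a$ is \emph{blocked} if a row $x(a)\le b_e$ has slack $0$ at $x^*$.
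A function on $L$ is \emph{monotone} if it does not decrease along tight arcs.
A set $C\subseteq L$ is \emph{closed} if $\chi_C$ is monotone and $C$ contains no blocked literal.

For $F:L\to\R$, put $\langle F\rangle:=\sum_{a\in L}c(a)F(a)$.
Define $\varphi(C):=\langle\chi_C\rangle$ if $C$ is closed, and $\varphi(C):=\infty$ otherwise.
Closed sets are preserved by union and intersection, so $\varphi$ is submodular.
Let $g_C\in\Z^n$ be given by $(g_C)_v:=\chi_C(v)-\chi_C(-v)$.
Then $\langle\chi_C\rangle=c^\intercal g_C$, and $\gamma(C):=\gamma(g_C)$ is additive in $C$.
We write $\gap(E)$ for $\gap(E^\pm)$.

\begin{lemma}\label{lem_levels}
Let $F:L\to[-\xi,\xi]$ be monotone and zero on $E^\pm$, with $F(a)\le0\le F(-a)$ for all blocked $a$.
Then $\langle F\rangle\ge-2\xi\gap(E)$.
\end{lemma}
\begin{proof}
For $t\ge0$, the sets $C_t:=\{a:F(a)>t\}$ and $C_t':=\{a:F(-a)<-t\}$ are closed and avoid $E^\pm$.
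Moreover, $\langle F\rangle=\int_0^\xi(\varphi(C_t)+\varphi(C_t'))\,dt$.
\qed
\end{proof}

The pair $(\varphi,\gamma)$ need not be zero-sum-free, because $x^*+g_C$ can violate a row of slack $1$.
Call $U\subseteq L$ \emph{safe} if no row $x(a)+x(a')\le b_e$ with $a,a'\in U$ has slack $1$ at $x^*$.
Let $C$ be a closed subset of a safe set.
For a row with two literals,
\[
g_C(a)+g_C(a')=\bigl(\chi_C(a)-\chi_C(-a')\bigr)+\bigl(\chi_C(a')-\chi_C(-a)\bigr).
\]
This is at most $0$ if the slack is $0$, at most $1$ if the slack is $1$, and at most $2$ in any case.
Rows with one literal are respected as well, since $C$ has no blocked literal.
So $A(x^*+g_C)\le b$.
As $x^*$ is optimal, \emph{the restriction of $(\varphi,\gamma)$ to any safe set is zero-sum-free.}

Now suppose that $\tilde x$ satisfies $A\tilde x\le b$ and has slack at least $K$ on every odd cycle.
Give each arc of $\hat G$ the slack of its row at $\tilde x$ as its length.
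Distances, paths and balls refer to the underlying undirected graph.
Let $h:=\tilde x-x^*$, so that $|h(a)|\le R$.
Along a tight arc, $h$ increases by exactly the length of the arc.
So tight arcs have length at most $2R$.
Similarly, arcs whose row has slack $1$ at $x^*$ have length at most $2R+1$.
A path from $a$ to $-a$ projects to a closed walk with an odd number of odd edges, and such a walk contains an odd cycle.

\begin{lemma}\label{lem_cover}
There are safe sets $U_1,\dots,U_\mu$ such that every ball of radius $K/24$ in $\hat G$ is contained in one of them.
\end{lemma}
\begin{proof}
Let $G_1$ be the signed graph of $A$.
While $G_i$ has an odd cycle, let $O_i$ be one of least slack $\ell_i\ge K$ at $\tilde x$, and put $G_{i+1}:=G_i-V(O_i)$.
This ends with a graph $G_{j+1}$ without odd cycles, where $j\le\kappa$.
Let $\hat G_i$ be the subgraph of $\hat G$ induced by the literals of $G_i$.

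For $i\le j$, the literals of $O_i$ form a cycle of length $2\ell_i$ in $\hat G_i$.
Choose at most eight centers on this cycle such that each of its literals is within distance $\ell_i/4$ of a center.
Take the balls of radius $\ell_i/3$ in $\hat G_i$ around these centers.
Each ball is safe.
Otherwise there is a path in $\hat G_i$ from its center $a$ to $-a$ of length at most $2\ell_i/3+2R+1<\ell_i$, contradicting the choice of $O_i$.

No component of $\hat G_{j+1}$ contains two opposite literals, so the components come in opposite pairs.
Take the union $U$ of one component from each pair, and also take $-U$.
Both sets are safe, since an edge with literals $a,a'$ puts $a$ and $-a'$ in the same component.
We have at most $\mu$ sets, and we add empty sets if necessary.

Consider a ball of radius $K/24$ in $\hat G$.
Any two of its literals are joined inside the ball by a path of length at most $K/12$.
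If the ball contains no literal of any $O_i$, then it lies in a component of $\hat G_{j+1}$.
Otherwise let $i$ be the first index for which it contains a literal of $O_i$.
Then it lies in $\hat G_i$, within distance $\ell_i/4+K/12\le\ell_i/3$ of a center.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop_dichotomy}]
Choose $E$ with $|E|\le\nu$ such that $\gap(E)$ is as small as possible.
If $\gap(E)=0$, then Lemma~\ref{lem_levels} applied to $F=x-x^*$ for $x\in\mathcal P_E$ gives (i).
Suppose that (ii) fails for $E$, as witnessed by $\tilde x$.
Then $h=\tilde x-x^*$ vanishes on $E^\pm$, and $\langle h\rangle=2c^\intercal h\le0$.

Apply Theorem~\ref{thm_pin} to each set $U_i$ from Lemma~\ref{lem_cover}.
This gives $E'\subseteq[n]$ with $|E'|\le\nu$ such that
\begin{equation}\label{eq_local}
\varphi(C)\ge0\quad\text{whenever $C$ avoids $E'^\pm$ and $C\subseteq U_i$ for some $i$.}
\end{equation}
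We show that $\gap(E')\le\gap(E)/2$.
By the choice of $E$, this forces $\gap(E)=0$.

\emph{A monotone partition of unity.}
Define, for $i\in[\mu]$,
\begin{align*}
\psi_0(a)&:=\max\{-1,\ 2-\varepsilon\dist(a,E^\pm)\}, &\Psi_0&:=\min\{1,\max\{0,\psi_0\}\},\\
\psi_i(a)&:=\min\{1,\ -1+\varepsilon\dist(a,L\setminus U_i)\}, &\Psi_i&:=\max\{\Psi_{i-1},\psi_i\}.
\end{align*}
All these functions are $\varepsilon$-Lipschitz.
Since $K/24\ge2/\varepsilon$, Lemma~\ref{lem_cover} gives $\Psi_\mu=1$.
To obtain monotone functions, we add $\eta:=2\varepsilon(h-R)$, which takes values in $[-4\varepsilon R,0]\subseteq[-1,0]$. Let
\[
\pi_0:=\min\{1,\max\{0,\psi_0+\eta\}\},\qquad\pi_i:=\max\{0,\ \psi_i-\Psi_{i-1}+\eta\}\quad(i\in[\mu]).
\]
Along a tight arc of length $t$, the function $\eta$ increases by $2\varepsilon t$.
So each $\pi_i$ increases by an amount in $[0,4\varepsilon t]$.
For $i\ge1$, the support of $\pi_i$ lies in $U_i$.
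The support of $\pi_0$ lies within distance $2/\varepsilon$ of $E^\pm$, and $\pi_0=1$ on $E^\pm$.

The differences $\Psi_0-\pi_0$ and $(\Psi_i-\Psi_{i-1})-\pi_i$ take values in $[0,4\varepsilon R]$.
Put $\alpha:=4(\mu+1)\varepsilon$ and $\zeta:=1-\sum_{i=0}^\mu\pi_i$.
Then $0\le\zeta\le\alpha R$, the function $\zeta$ vanishes on $E^\pm$, and it decreases by at most $\alpha t$ along a tight arc of length $t$.

Let $C$ be a closed set that avoids $E'^\pm$. We have
\[
\varphi(C)=\sum_{i=0}^\mu\langle\pi_i\chi_C\rangle+\langle\zeta\chi_C\rangle .
\]

\emph{The local terms are non-negative.}
The function $\pi_i\chi_C$ is a non-negative combination of the indicators of its upper level sets, and these are closed subsets of $C$.
For $i\ge1$ they lie in $U_i$, so $\langle\pi_i\chi_C\rangle\ge0$ by \eqref{eq_local}.
For $i=0$, split each level set into its connected components with respect to tight arcs.
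Each component is closed.
It is covered by at most $2\nu$ balls of radius $2/\varepsilon$, and its tight arcs have length at most $2R$.
So its diameter in $\hat G$ is at most $2\nu(4/\varepsilon+2R)=K/24$, and it lies in some $U_i$.
By \eqref{eq_local} again, $\langle\pi_0\chi_C\rangle\ge0$.

\emph{The remainder is small.}
Let $F:=\zeta\chi_C+\alpha h$, and consider a tight arc.
If its tail is in $C$, then so is its head, and the increase of $\alpha h$ compensates for any decrease of $\zeta$.
If its tail is not in $C$, then $\zeta\chi_C$ does not decrease, because $\zeta\ge0$.
So $F$ is monotone.
It vanishes on $E^\pm$ and satisfies $|F|\le2\alpha R$.
If $a$ is blocked, then $a\notin C$ and $h(a)\le0$, so $F(a)\le0\le F(-a)$.
Lemma~\ref{lem_levels} now gives
\[
\varphi(C)\ge\langle\zeta\chi_C\rangle=\langle F\rangle-\alpha\langle h\rangle\ge-4\alpha R\gap(E)=-\gap(E)/2 .\quad\qed
\]
\end{proof}

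\begin{proof}[of Theorem~\ref{thm_group}]
After the preprocessing above, we run the following procedure.
For each $E\subseteq[n]$ with $|E|\le\nu$ and each integer assignment to $E$ within the bounds, let $\mathcal P$ be the polytope $\{x:Ax\le b\}$ with these variables fixed, and do the following.
\begin{enumerate}[label=\arabic*.]
\item Minimize $c^\intercal x$ over $\mathcal P$. Record the solution if it is integral and has label $r$.
\item Minimize $c^\intercal x$ over all $x\in\mathcal P$ that have slack at least $K$ on every odd cycle.
On $\mathcal P$ all slacks are non-negative, so these constraints can be separated by computing shortest paths from $a$ to $-a$ in $\hat G$.
By Theorem~\ref{thm_gls}, we obtain a list $\mathcal O$ of polynomially many odd cycles whose constraints already imply the optimal value, or infeasibility.
\item For each $O\in\mathcal O$, enumerate the integer assignments to $V(O)$ within the bounds that satisfy the rows of $O$ with total slack less than $K$.
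Substitute these values, and call the procedure recursively.
\end{enumerate}
Return the best recorded solution.

An assignment in Step~3 is determined by the value of one variable and the slacks of the edges of $O$.
So there are at most $(R+1)(n+1)^K$ of them.
The substitution gives an instance of the same form with smaller odd cycle packing number.
Hence the recursion has depth at most $\kappa$.
Since $\nu$ and $K$ are polynomial in $\kappa$ and $q$, the running time is as claimed.

We show by induction on $\ocp(A)$ that $x^*$ is recorded.
Take $E$ from Proposition~\ref{prop_dichotomy}, with the values of $x^*$.
In case (i), Step~1 finds $x^*$, because the optimum over $\mathcal P_E$ is unique.
In case (ii), the linear program of Step~2 is infeasible or has value larger than $c^\intercal x^*$.
So $x^*$ violates the constraint of some $O\in\mathcal O$.
Then one of the recursive calls for $O$ agrees with $x^*$ on $V(O)$, and the remaining part of $x^*$ is its optimal solution.
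\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_main} and Corollary~\ref{cor_stable}]
The theorem follows from Proposition~\ref{prop_reduction} and Theorem~\ref{thm_group}.
The corollary is Theorem~\ref{thm_group} for the system $0\le x\le1$, $x_u+x_v\le1$ for all edges $uv$.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor_known}]
We can find the deleted rows and columns by enumeration.
If $M$ is totally $\Delta$-modular, we first add variable bounds that preserve an optimal solution~\cite{CGST86}.
The resulting matrix is $\Delta$-modular.

In case (i), only $O(\log\Delta)$ columns of the sparse part have an entry outside $\{0,\pm1\}$, by~\cite[Lemma~4]{FJWY25}.
We count them among the extra columns.

In case (ii), we compute a directed tree that represents the network matrix~\cite[Chapter~20]{Sch86}.
We replace the variable of each tree arc $(u,v)$ by $y_v-y_u$, where $y$ is $0$ at a fixed root.
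This change of variables is unimodular.
It turns every row of the transposed network matrix, and every bound on its variables, into a difference of at most two variables.

In both cases Theorem~\ref{thm_main} applies.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For matrices that are 2-sparse up to a constant number of rows and columns, a bound on the maximal subdeterminants suffices for polynomial-time integer programming.
The extra rows behave like congruences, and congruences can be enforced by fixing a few variables and a few odd cycles.
Apart from enumeration and lattice computations, the algorithm uses only linear programming and shortest paths.

We leave three questions open.
The first is whether Theorem~\ref{thm_main} holds when the two non-zeros in a row of $A$ are arbitrary integers.
Here a unimodular change of variables can create many large entries, so one would have to recover suitable coordinates.
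The second is the corresponding problem for two non-zeros per column, which leads to matching problems with congruence constraints.
The third concerns the running time.
The exponent in Theorem~\ref{thm_main} grows quickly with $k$ and $\Delta$, mainly through the modulus $\omega$.
It would be interesting to know how small this modulus can be.

\end{document}
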